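# Learning Equilibrium Play in Fading Parallel Gaussian Interference Channels up to the Water-Filling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Lok proposed the stochastic gradient algorithm SDLA-I for the expected-rate power control game on $K$ parallel Gaussian interference channels. Their convergence condition forces every interference-to-noise ratio to stay below 2 in almost every channel state. We replace it by a condition on the spectral radius of an interference matrix $H$. Without fading, $H$ is the classical matrix of cross-to-direct gain ratios. With independent gains, it is bounded by the means of these ratios at every signal-to-noise ratio.

Let each user choose its own Robbins–Monro step sizes, and let the feedback have bounded second moments. If the step-weighted feedback errors are summable, we prove that SDLA-I converges almost surely to the unique Nash equilibrium when $\rho(H)<1/(K-1)$, and that no bound independent of $K$ suffices. We then give a variant with the same feedback that converges when $\rho(H)<1$, provided that the feedback bias vanishes and the feedback is averaged faster than the powers change. The constant 1 cannot be increased, either for this variant or for uniqueness. With unbiased feedback and suitable polynomial step sizes, the error of the variant is almost surely $O(n^{-\chi})$ for any prescribed $\chi<1/2$.

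## I. Introduction

Transmitters that share a frequency-selective medium must divide their power among the subchannels, often without a coordinator. Yu, Ginis and Cioffi [2] modeled this as a game in which each pair treats interference as noise, and introduced iterative water-filling.

For fixed channels the game is well understood. If the matrix of largest cross-to-direct gain ratios has spectral radius below one, the Nash equilibrium (NE) is unique and iterative water-filling converges, even asynchronously [3], [4]. We call this condition the water-filling threshold. It involves neither the powers nor the noise. Hong and Garcia [5] allowed certain measurement errors under the same condition, with the channel still fixed.

Lin and Lok [1] studied fading channels, where each user maximizes an expected rate that it cannot evaluate. Their main theorem states that projected stochastic gradient play, called SDLA-I, converges if a matrix $\Gamma$ is positive definite in almost every channel state. This is far more restrictive than the water-filling threshold. It fails once any interferer, transmitting at its mask, can be received at twice the noise power. It also excludes Rayleigh fading.

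The later results that we know of do not close this gap. Some require strong monotonicity or variational stability [6], [7]. Others compare the largest cross curvature of the utilities with the smallest own curvature [8], [9]. Monotonicity, variational stability and the Euclidean curvature comparison can all fail in this game with arbitrarily small gain ratios (Section V). The results of [10] use the potential function of the multiple access channel. The spectral condition in [11] concerns powers that adapt to the channel state.

This paper extends the water-filling threshold to learning under fading. We define an interference matrix $H$ for every fading law with finite second moments and prove the following, under the step-size and feedback assumptions of Section III.

1. SDLA-I, unchanged, converges if $\rho(H)<1/(K-1)$, with no relation among the step sizes of different users (Theorem 1). Some dependence on $K$ is necessary (Proposition 3).
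2. A variant, SDLA-T, converges if $\rho(H)<1$ (Theorem 2). This constant is best possible (Proposition 2).
3. With polynomial step sizes and small bias, the error exponent of SDLA-T can be made arbitrarily close to $1/2$ (Theorem 3).

For independent gains, the condition of [1] implies $\rho(H)<1/\mathrm{snr}$, where $\mathrm{snr}$ is a worst-case signal-to-noise ratio (Proposition 1). Theorem 1 therefore contains the theorem of [1] for independent gains and $\mathrm{snr}\ge K-1$. We do not claim this containment at lower SNR or for dependent gains.

Several ingredients are borrowed. Comparing water-filling solutions through the positive and negative parts of their difference is due to [2]; see also [12]. The update in SDLA-T is steepest ascent in the 1-norm, studied for optimization by Ramesh et al. [13], who also note that it identifies the active constraints. Gradient averaging is classical [14]. So are the use of distances to best responses as a Lyapunov function [15] and the asynchronous contraction argument that ends our proof [16]. The new steps are Lemma 2, which compares a gradient step with a shortest path to the best response, and Lemma 3, which builds a Lyapunov function that tolerates errors and arbitrary relative speeds.

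Section II gives the model and the matrix $H$. Section III presents the algorithms and their convergence, and Section IV the rate. Section V contains examples and the negative results, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ source-destination pairs, indexed by $\mathcal N$, and $K\ge2$ channels. On channel $k$, the power gain from source $j$ to destination $i$ is a random variable $G_{ij}^k\ge0$, and the noise power at destination $i$ is $\sigma_i^k>0$. We assume only that
$$\mathbb E[(G_{ij}^k)^2]<\infty,\qquad \Pr(G_{ii}^k>0)>0 .$$
If source $j$ uses power $p_j^k$, the total power at destination $i$ is $T_i^k(p)=\sigma_i^k+\sum_jG_{ij}^kp_j^k$.

User $i$ has finite masks $\bar p_i^k>0$ and a budget $0<P_i<\sum_k\bar p_i^k$. Its strategy set and the full-power face of that set are
$$\Phi_i=\Big\{x:0\le x^k\le\bar p_i^k,\ \sum_kx^k\le P_i\Big\},\qquad \Delta_i=\Big\{x\in\Phi_i:\sum_kx^k=P_i\Big\}.$$
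Their products are $\Phi$ and $\Delta$. For $x,z\in\Delta_i$, the power that must be moved to turn $x$ into $z$ is
$$d(x,z)=\tfrac12\|x-z\|_1=\sum_k(x^k-z^k)^+=\sum_k(z^k-x^k)^+ .$$
Note that $|x^k-z^k|\le d(x,z)$ for every $k$.

### B. Game Theoretical Formulation

User $i$ maximizes over $\Phi_i$ its expected rate
$$\bar R_i(p)=\sum_k\mathbb E\ln\frac{T_i^k(p)}{T_i^k(p)-G_{ii}^kp_i^k}.$$
By dominated convergence, the derivatives
$$s_i^k(p)=\frac{\partial\bar R_i}{\partial p_i^k}=\mathbb E\frac{G_{ii}^k}{T_i^k(p)},\qquad D_{ij}^k(p)=-\frac{\partial s_i^k}{\partial p_j^k}=\mathbb E\frac{G_{ii}^kG_{ij}^k}{T_i^k(p)^2}$$
are continuous on $\Phi$. They depend only on the powers on channel $k$. Fix constants with $0<\mu\le D_{ii}^k$ and $D_{ij}^k\le L$ on $\Phi$, for all $i,j,k$.

The rate $\bar R_i$ is increasing and strongly concave in $p_i$. Hence user $i$ has a unique best response $B_i(p)$ to $p_{-i}$, and it lies in $\Delta_i$. A point $b\in\Delta_i$ equals $B_i(p)$ if and only if, for some $\lambda$,
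$$b^k>0\ \Rightarrow\ s_i^k(b,p_{-i})\ge\lambda,\qquad b^k<\bar p_i^k\ \Rightarrow\ s_i^k(b,p_{-i})\le\lambda. \tag{1}$$
An NE is a profile $p^*$ with $p_i^*=B_i(p^*)$ for all $i$.

### C. The Interference Matrix

**Definition 1.** The interference matrix $H$ has zero diagonal and entries
$$H_{ij}=\max_k\max_{p\in\Phi}\frac{D_{ij}^k(p)}{D_{ii}^k(p)},\qquad i\ne j.$$
Its spectral radius is $\rho(H)$.

The two curvatures are compared on the same channel and at the same profile. For reference, the matrix $\Gamma$ of [1] has unit diagonal and
$$\Gamma_{ij}=-\max_k\frac{G_{ij}^k}{G_{jj}^k}\cdot\frac{\sigma_j^k+\sum_lG_{jl}^k\bar p_l^k}{\sigma_i^k},\qquad i\neq j .$$

**Proposition 1.** *Let $i\ne j$.*

*(i) If $G_{ij}^k\le hG_{ii}^k$ almost surely for all $k$, then $H_{ij}\le h$. Without fading, $H_{ij}=\max_kG_{ij}^k/G_{ii}^k$.*

*In (ii)–(iv), suppose that $G_{i1}^k,\dots,G_{iN}^k$ are independent for each $i$ and $k$.*

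*(ii) $H_{ij}\le\max_k\mathbb E[G_{ij}^k]\,\mathbb E[1/G_{ii}^k]$ whenever these expectations are finite.*

*(iii) If the direct gains are exponential (Rayleigh fading), then*
$$H_{ij}\le\max_k\frac{\mathbb EG_{ij}^k}{\mathbb EG_{ii}^k}\left(2+\ln\Big(1+\frac{\bar p_i^k\,\mathbb EG_{ii}^k}{\sigma_i^k}\Big)\right).$$

*(iv) Suppose that $\mathrm{snr}:=\min_{i,k,l}\bar p_i^l/(\sigma_i^k\,\mathbb E[1/G_{ii}^k])$ is positive. If $\Gamma\succ0$ almost surely, then $\rho(H)<1/\mathrm{snr}$.*

*Proof:* See Appendix A.

## III. Stochastic Algorithms for Learning NE

### A. The Algorithms SDLA-I and SDLA-T

In slot $n$, destination $i$ returns an estimate $\hat s_i(n)$ of $s_i(p(n))$. Let $\mathcal F_n$ be the history just before this estimate is formed. We assume throughout that $\mathbb E[\|\hat s_i(n)\|_2^2\mid\mathcal F_n]$ is bounded by a constant. For gains that are i.i.d. over time, the sample $(G_{ii}^k/T_i^k)_k$ used in [1] has this property and is unbiased. Step sizes $a_i(n)\ge0$ are deterministic, and $\mathcal P$ denotes Euclidean projection.

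**Algorithm 1 (SDLA-I [1]).** Start from any $p(0)\in\Phi$ and set
$$p_i(n+1)=\mathcal P_{\Phi_i}[p_i(n)+a_i(n)\hat s_i(n)].$$

For $x\in\Delta_i$, $y\in\mathbb R^K$ and $a\ge0$, define the *Euclidean rule* and the *transfer rule* by
$$\mathcal E_i(x,y,a)=\mathcal P_{\Delta_i}[x+ay],\qquad \mathcal T_i(x,y,a)\in\arg\max_{z\in\Delta_i}\big\{a\,y^Tz-\tfrac12d(z,x)^2\big\}.$$
Ties are broken in any fixed measurable way. When no bound intervenes, the transfer rule moves power $a(\max_ky^k-\min_ky^k)$ from the worst channel to the best one. In general it takes $O(K\log K)$ operations [13].

**Algorithm 2 (SDLA-T).** Start from any $p(0)\in\Delta$ and $y_i(0)\in\mathbb R^K$. With weights $\gamma_i(n)\in(0,1]$, set
$$p_i(n+1)=\mathcal T_i\big(p_i(n),y_i(n),a_i(n)\big),\qquad y_i(n+1)=(1-\gamma_i(n))y_i(n)+\gamma_i(n)\hat s_i(n).$$

Let $z=\mathcal T_i(x,y,a)$ and $t=d(z,x)$. Perturbing $z$ toward any $z'\in\Delta_i$, and toward $x$, gives
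$$a\,y^T(z'-z)\le t\,d(z',z),\qquad t^2\le a\,y^T(z-x). \tag{2}$$
By (2) and the nonexpansiveness of projection, the output $z$ of either rule satisfies
$$d(z,x)\le Ka\|y\|_\infty. \tag{3}$$

### B. Convergence of SDLA-I and SDLA-T

Under fading the best response is no longer a water-filling. The comparison of [2] nevertheless survives.

**Lemma 1.** *For $p,q\in\Delta$, we have $d(B_i(p),B_i(q))\le\sum_jH_{ij}\,d(p_j,q_j)$. If $\rho(H)<1$, the game has exactly one NE $p^*$.*

*Proof:* See Appendix B.

A contractive best response does not by itself make gradient play converge, as Proposition 3 will show. What matters is how much of the moved power brings a user closer to its best response. Write $e_i(p)=d(p_i,B_i(p))$.

**Lemma 2.** *Let $\mathcal U=\mathcal T$ and $\theta=1$, or let $\mathcal U=\mathcal E$ and $0<\theta<1/(K-1)$. There is $c_0>0$ with the following property. If $q\in\Delta$, $e=e_i(q)>0$, $a\le c_0e$ and $\|y-s_i(q)\|_\infty\le c_0e$, then $z=\mathcal U_i(q_i,y,a)$ satisfies*
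$$d(z,B_i(q))\le e-\theta\,d(z,q_i),\qquad d(z,q_i)\ge c_0ae .$$

*Proof:* See Appendix C.

For the next two lemmas, fix such a pair $(\mathcal U,\theta)$ with $\rho(H)<\theta$. Choose $\varrho$ with $\rho(H)<\varrho<\theta$, and put $\kappa=\theta-\varrho$. The vector $r^T=\mathbf 1^T\sum_{m\ge0}(H/\varrho)^m$ satisfies
$$r_i\ge1,\qquad r^TH\le\varrho\,r^T. \tag{4}$$
Define
$$d_r(p,q)=\sum_ir_i\,d(p_i,q_i),\qquad V(p)=\sum_ir_i\,e_i(p).$$

A step covered by Lemma 2 decreases $V$. A user that is already near its best response is not covered, and it may keep moving much faster than the others. The next lemma modifies $V$ so that such motion has no effect.

**Lemma 3.** *There is $c_1>0$ such that, for every $\eta\in(0,1]$, some function $W$ on $\Delta$ with $V\le W\le V+\eta$ has the following property. Suppose that $p\in\Delta$ and that, for all $i$,*
$$p_i'=\mathcal U_i(p_i,y_i,a_i),\qquad a_i+\|y_i-s_i(p)\|_\infty\le c_1\eta .$$
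*Let $I=\{i:e_i(p)\ge12\eta/\kappa\}$. Then*
$$W(p')\le W(p)-\kappa\sum_{i\in I}d(p_i',p_i),\qquad d(p_i',p_i)\ge\tfrac12c_0a_ie_i(p)\quad(i\in I).$$

*Proof:* See Appendix D.

**Lemma 4.** *Let $p(0)\in\Delta$ and $p_i(n+1)=\mathcal U_i(p_i(n),y_i(n),a_i(n))$. Suppose that $a_i(n)\to0$, $\sum_na_i(n)=\infty$ and $y_i(n)-s_i(p(n))\to0$ for every $i$. Then $p(n)\to p^*$.*

*Proof:* See Appendix E.

Both main results reduce to this deterministic statement.

**Theorem 1.** *Assume that:*

*(i) $\rho(H)<1/(K-1)$.*

*(ii) For every $i$, $\sum_na_i(n)=\infty$ and $\sum_na_i(n)^2<\infty$.*

*(iii) There are $\mathcal F_n$-measurable $\epsilon_i(n)\ge0$, with $\sum_na_i(n)\epsilon_i(n)<\infty$ almost surely, such that for all $x\in\Phi_i$*
$$\bar R_i(x,p_{-i}(n))\le\bar R_i(p(n))+\mathbb E[\hat s_i(n)\mid\mathcal F_n]^T(x-p_i(n))+\epsilon_i(n).$$

*Then SDLA-I converges to the unique NE almost surely and in mean square.*

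*Proof:* See Appendix F.

**Theorem 2.** *Assume that:*

*(i) $\rho(H)<1$.*

*(ii) For all $i,j$, $\sum_na_i(n)=\infty$, $\sum_n\gamma_i(n)^2<\infty$ and $a_j(n)/\gamma_i(n)\to0$.*

*(iii) Each bias $\beta_i(n)=\mathbb E[\hat s_i(n)\mid\mathcal F_n]-s_i(p(n))$ tends to zero almost surely.*

*Then SDLA-T converges to the unique NE almost surely and in mean square.*

*Proof:* See Appendix G.

**Remark 1.** The condition $\Gamma\succ0$ implies $|\Gamma_{ij}|+|\Gamma_{ji}|<2$, and therefore $G_{ij}^k\bar p_j^k<2\sigma_i^k$. In contrast, the bounds in Proposition 1(i) and (ii) contain no powers or noise levels. The Rayleigh bound grows only logarithmically with the SNR.

**Remark 2.** Theorem 1(ii) is weaker than the requirement $\sum_n\min_ia_i(n)=\infty$ of [1]. For example, no two users need ever update in the same slot. Theorem 2 also places no restriction on the ratios $a_i(n)/a_j(n)$. With $\gamma_i(n)=(n+1)^{-0.6}$, it allows any nonsummable steps that are $O(n^{-0.7})$.

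**Remark 3.** Theorem 1(iii) follows from the error model of [1] by taking conditional expectations. For unbiased feedback it holds with $\epsilon_i=0$. Our second-moment assumption replaces the boundedness of the feedback used in the proof in [1].

## IV. Rate of Convergence

SDLA-T comes arbitrarily close to the exponent $1/2$ of sample averaging, with step sizes that use no knowledge of the channel.

**Theorem 3.** *Let $\rho(H)<1$, and let $\beta_i(n)=O(n^{-1/2})$ almost surely. Run SDLA-T with*
$$a_i(n)=\alpha_i(n+1)^{-u},\qquad \gamma_i(n)=(n+1)^{-v},$$
*where $\alpha_i>0$ and $\frac12<v<u<1$. Then for every $0<\chi<v-\frac12$, almost surely $\|p(n)-p^*\|=O(n^{-\chi})$.*

*Proof:* See Appendix H.

The implied constant depends on the game, the parameters and the sample path.

## V. Examples and Sharpness

### A. The Simulation Setting of Lin and Lok

The experiments in [1] have $N=K=4$, budget $40$ and noise $0.025$. There are no masks, which is equivalent to masks of $40$. The direct and cross gains vary around $15$ and $0.75$ by a fraction $\upsilon\le0.5$. Hence $G_{ij}^k\bar p_j^k/\sigma_i^k\ge600$. By Remark 1, $\Gamma\succ0$ fails for every $\upsilon$, although [1] reports that it holds for $\upsilon\le0.3$.

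For independent uniform gains, Proposition 1(ii) gives
$$\rho(H)\le\frac{0.15}{2\upsilon}\ln\frac{1+\upsilon}{1-\upsilon}<0.165<\frac1{K-1}.$$
Thus all five channel laws of [1] satisfy Theorem 1(i).

### B. On-Off Fading

The remaining examples come from one family. Given $\pi_i^k\in(0,1]$ and $h_{ij}^k\ge0$, let $G_{ii}^k$ be Bernoulli with mean $\pi_i^k$, and let $G_{ij}^k=h_{ij}^kG_{ii}^k$ for $j\ne i$. Then $H_{ij}=\max_kh_{ij}^k$. Take
$$P_i=K,\qquad \bar p_i^k=\tfrac32,\qquad \sigma_i^k=\Lambda\pi_i^k-1-\sum_{j\ne i}h_{ij}^k,$$
with $\Lambda$ large enough to make the noise positive. Let $p^\circ$ be the all-ones profile. Then
$$s_i^k(p^\circ+x)=\Big(\Lambda+\frac{x_i^k+\sum_{j\ne i}h_{ij}^kx_j^k}{\pi_i^k}\Big)^{-1}, \tag{5}$$
so $p^\circ$ is an NE in the relative interior of $\Delta$.

Our hypotheses do not imply monotonicity. Take $N=2$, $K=4$ and all $h_{ij}^k=h\in(0,1)$, so that $\rho(H)=h$. Let $\pi_1=(\varepsilon,\varepsilon,1,1)$ and $\pi_2=(1,1,\varepsilon,\varepsilon)$ with $\varepsilon=h^2/4$. For weights $w_1\ge w_2>0$, put $x_2=(1,-1,0,0)$ and $x_1=-hx_2/2$. By (5),
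$$\sum_iw_i\,s_i(p^\circ+tx)^T(tx_i)=\frac{2t^2}{\Lambda^2}\Big(w_1-w_2+\frac{w_2h^2}2\Big)+O(t^3)>0$$
for small $t\ne0$. The case $w_2\ge w_1$ is symmetric. So for no weights is the game monotone, or its NE variationally stable, even locally. Moreover, the largest cross curvature is at least $4/h$ times the smallest own curvature.

### C. Sharpness of the Conditions

**Proposition 2.**

*(i) For every nonnegative matrix $A$ with zero diagonal and $\rho(A)>1$, some game with $H=A$ has a continuum of equilibria. So does some game with $N=K=2$ and $\rho(H)=1$.*

*(ii) For every $h>1$, there is a game without fading, with $N=3$, $K=2$ and $\rho(H)=h$, in which SDLA-T with exact feedback fails to converge for some initial point and some step sizes satisfying Theorem 2(ii).*

*Proof:* See Appendix I.

The change of algorithm between Theorems 1 and 2 cannot be avoided.

**Proposition 3.** *For every $h\in(0,1)$, there is a three-user game with $\rho(H)=h$, and with $K$ depending on $h$, in which SDLA-I fails to converge to the unique NE for some step sizes and feedback satisfying Theorem 1(ii) and (iii). The step sizes can also satisfy $\sum_n\min_ia_i(n)=\infty$.*

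*Proof:* See Appendix J.

## VI. Conclusion

The classical condition for iterative water-filling has an exact counterpart for learning under fading. With suitable step sizes and asymptotically unbiased feedback, $\rho(H)<1$ lets SDLA-T learn the unique NE, and the constant cannot be raised. SDLA-I itself converges when $\rho(H)<1/(K-1)$. Its best threshold under user-specific step sizes is 1 for $K=2$ and cannot be bounded away from zero as $K$ grows. We have not determined the exact order in $K$.

## Appendix A: Proof of Proposition 1

Part (i) is immediate from the definition. In (ii) and (iii) we drop $k$ and use Chebyshev's association inequality: $\mathbb E[f(X)g(X)]\le\mathbb Ef(X)\,\mathbb Eg(X)$ when $f$ is nondecreasing and $g$ is nonincreasing.

(ii) Condition on all gains at destination $i$ except $G_{ij}$. Since $T_i^{-2}$ is nonincreasing in $G_{ij}$,
$$D_{ij}\le\mathbb E[G_{ij}]\,\mathbb E[G_{ii}/T_i^2]. \tag{6}$$
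Next condition on all of them except $G_{ii}$. Write $G_{ii}/T_i^2=(1/G_{ii})(G_{ii}/T_i)^2$, whose second factor is nondecreasing in $G_{ii}$. This gives $\mathbb E[G_{ii}/T_i^2]\le\mathbb E[1/G_{ii}]\,D_{ii}$.

(iii) Write $G_{ii}=\bar gX$ with $X$ standard exponential. Condition on the interference plus noise $Z\ge\sigma_i$, and put $c=\bar gp_i/Z$ and $\phi=X/(1+cX)$. By (6), it suffices to show
$$\mathbb E[\phi/(1+cX)]\le(2+\ln(1+c))\,\mathbb E[\phi^2].$$
This is clear for $c=0$. For $c>0$, let $l=\ln(1+c)$ and $\psi=\mathbb E[1/(1+cX)]$. Integration by parts and Jensen's inequality give $c\psi=\mathbb E\ln(1+cX)\le l$. Also $\mathbb E\phi=(1-\psi)/c$. By Chebyshev's inequality and $\mathbb E[\phi^2]\ge(\mathbb E\phi)^2$,
$$\frac{\mathbb E[\phi/(1+cX)]}{\mathbb E[\phi^2]}\le\frac{c\psi}{1-\psi}\le l+\frac{l^2}{c-l}\le l+2,$$
where the last step uses $c\ge l+l^2/2$.

(iv) By Remark 1, the entries of $\Gamma$ are bounded. Write $\mathbb E\Gamma=\mathrm{Id}-A$ with $A\ge0$ entrywise. This matrix is positive definite, and testing it on a Perron vector of $A$ gives $\rho(A)<1$. Let $m_i=\min_l\bar p_i^l$. By (ii),
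$$A_{ij}\ge\max_k\mathbb E[G_{ij}^k]\,m_j/\sigma_i^k\ge\mathrm{snr}\cdot H_{ij}\,m_j/m_i .$$
Hence $\mathrm{snr}\cdot\rho(H)\le\rho(A)<1$. ∎

## Appendix B: Proof of Lemma 1

Let $b=B_i(p)$ and $b'=B_i(q)$ have multipliers $\lambda$ and $\lambda'$ in (1). By symmetry, assume $\lambda\ge\lambda'$. If $b^k>b'^k$, then (1) gives
$$s_i^k(b,p_{-i})\ge\lambda\ge\lambda'\ge s_i^k(b',q_{-i}).$$
Let $\bar D_{ij}$ be the average of $D_{ij}^k$ along the segment joining these two profiles. Then
$$\bar D_{ii}(b^k-b'^k)\le\sum_{j\ne i}\bar D_{ij}(q_j^k-p_j^k),\qquad 0\le\bar D_{ij}\le H_{ij}\bar D_{ii}\quad(j\neq i).$$
Thus $(b^k-b'^k)^+\le\sum_jH_{ij}(q_j^k-p_j^k)^+$ for every $k$. Summing over $k$ proves the inequality.

If $\rho(H)<1$, choose $\varrho<1$ and $r$ as in (4). Then $B=(B_i)_i$ is a $\varrho$-contraction of $(\Delta,d_r)$. Every NE lies in $\Delta$, so there is exactly one. ∎

## Appendix C: Proof of Lemma 2

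The case $a=0$ is trivial, so let $a>0$. Put $x=q_i$, $b=B_i(q)$ and $t=d(z,x)$. With $\lambda$ from (1), define
$$w=y-\lambda\mathbf 1,\qquad m=\frac{\mu e}{2K},\qquad \varepsilon=c_0e+Lt .$$
For $c_0\le1$ the vector $y$ is bounded by a constant of the game. By (3), $t/e$ and $\varepsilon/m$ are therefore $O(c_0)$, uniformly. Choose $c_0\le\mu/(2K)$ so small that $t<e/K$ and $\varepsilon<m$. For the Euclidean rule, require also that $K\varepsilon/m\le1/(K-1)-\theta$.

There are channels $k_+,k_-$ with $b^{k_+}-x^{k_+}\ge e/K$ and $x^{k_-}-b^{k_-}\ge e/K$. By (1) and $D_{ii}^k\ge\mu$, we have $s_i^{k_+}(q)\ge\lambda+2m$ and $s_i^{k_-}(q)\le\lambda-2m$. Together with $t<e/K$, this gives
$$w^{k_+}\ge m,\quad z^{k_+}<\bar p_i^{k_+},\qquad w^{k_-}\le-m,\quad z^{k_-}>0. \tag{7}$$
Next, $|y^k-s_i^k(z,q_{-i})|\le\varepsilon$ for every $k$. Since $s_i^k$ decreases in the user's own power, (1) yields
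$$z^k>b^k\ \Rightarrow\ w^k\le\varepsilon,\qquad z^k<b^k\ \Rightarrow\ w^k\ge-\varepsilon. \tag{8}$$

*Transfer rule.* Suppose $z^k>x^k$ and $k\ne k_+$. Moving a little power in $z$ from $k$ to $k_+$ is feasible by (7), and it does not increase $d(z,x)$. Optimality therefore gives $w^k\ge w^{k_+}$. So every channel with $z^k>x^k$ has $w^k\ge m>\varepsilon$, and hence $z^k\le b^k$ by (8). The same argument with $k_-$ shows that $z^k<x^k$ implies $z^k\ge b^k$.

Each $z^k$ thus lies between $x^k$ and $b^k$, so $d(z,b)=e-t$. Now apply the first inequality of (2) to a small transfer from $k_-$ to $k_+$. It gives $t\ge2am\ge c_0ae$.

*Euclidean rule.* For some $\tau$, each $z^k$ equals $x^k+a(w^k-\tau)$ clipped to $[0,\bar p_i^k]$. Suppose first that $\tau\le0$. By (7), channel $k_+$ is not clipped, so
$$t\ge z^{k_+}-x^{k_+}=a(w^{k_+}-\tau)\ge am\ge c_0ae .$$
Let $l$ be a channel with the largest increase. At most $K-1$ channels increase, so $z^l-x^l\ge t/(K-1)$. Also $a(w^l-\tau)\ge z^l-x^l\ge a(w^{k_+}-\tau)$. Thus $w^l\ge m>\varepsilon$, and $z^l\le b^l$ by (8).

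Compare $d(z,b)=\sum_k(b^k-z^k)^+$ with $e=\sum_k(b^k-x^k)^+$. Term $l$ falls by at least $t/(K-1)$. Term $k$ can rise only if $z^k<\min(x^k,b^k)$. In that case it rises by at most $a(\tau-w^k)\le a\varepsilon$, by (8). Since $a\le t/m$,
$$d(z,b)\le e-\frac t{K-1}+\frac{K\varepsilon}m\,t\le e-\theta t .$$
If $\tau>0$, argue symmetrically with $k_-$, the largest decrease, and $d(z,b)=\sum_k(z^k-b^k)^+$. ∎

## Appendix D: Proof of Lemma 3

*Step 1: a descent inequality.* Lemma 1, (4) and the bound $D_{ij}^k\le L$ give, on $\Delta$,
$$\sum_ir_i|e_i(p)-e_i(q)|\le2d_r(p,q),\qquad \|s_i(p)-s_i(q)\|_\infty\le Ld_r(p,q). \tag{9}$$
Let $q,q'\in\Delta$ and $t_i=d(q_i,q_i')$. Suppose that every user satisfies one of
$$\text{(a)}\ \ q_i'=B_i(q'),\qquad\qquad\text{(b)}\ \ d(q_i',B_i(q))\le e_i(q)-\theta t_i .$$
In both cases $e_i(q')\le e_i(q)-\theta t_i+(Ht)_i$. In case (b) this follows from Lemma 1. In case (a) it holds because $e_i(q')=0$ and $t_i\le e_i(q)+(Ht)_i$. Summing with weights $r_i$ gives
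$$V(q')\le V(q)-\kappa\,d_r(q,q'). \tag{10}$$

*Step 2: partial equilibria.* For $S\subseteq\mathcal N$, let $\Pi_Sp$ be the profile $q$ with $q_i=p_i$ for $i\notin S$ and $q_i=B_i(q)$ for $i\in S$. It exists and is unique by the contraction principle. With $M=2\max_ir_i/\kappa$, we claim that
$$d_r(\Pi_Sp,\Pi_Sp')\le d_r(p,p')/\kappa, \tag{11}$$
$$V(p)-V(\Pi_Sp)\ge\kappa\,d_r(p,\Pi_Sp), \tag{12}$$
$$V(\Pi_Sp)-V(\Pi_{S\cup\{i\}}p)\le M\,e_i(\Pi_Sp)\qquad(i\notin S). \tag{13}$$

For (11), call the left side $X$. The users in $S$ contribute at most $\varrho X$ to it, and the others at most $d_r(p,p')$. Now use $1-\varrho\ge\kappa$.

Inequality (12) is a case of (10), because a user that does not move satisfies (b).

For (13), let $q=\Pi_Sp$, $q'=\Pi_{S\cup\{i\}}p$ and $t_j=d(q_j,q_j')$. Then $t_i\le e_i(q)+(Ht)_i$, and $t_j\le(Ht)_j$ for $j\ne i$. Hence $d_r(q,q')\le r_ie_i(q)/\kappa$, and (9) gives (13).

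*Step 3: the function $W$.* Fix $\delta\in(0,1)$ so small that
$$c_0\Big(\frac{1/\delta-1}M-\frac2\kappa\Big)\ge1+\frac{3L}\kappa. \tag{14}$$
Put $\eta_m=\delta^{N-m}\eta$ and
$$W(p)=\max_{S\subseteq\mathcal N}\big\{V(\Pi_Sp)+\eta_{|S|}\big\}.$$
The choice $S=\emptyset$ and (12) show that $V\le W\le V+\eta$. By (3), we can choose $c_1\le\delta^N$, independently of $\eta$, so that the hypothesis of the lemma implies $d_r(p,p')\le\eta_0$.

Let $S$ attain the maximum at $p'$. Put $m=|S|$, $q=\Pi_Sp$ and $q'=\Pi_Sp'$. Comparing $S$ with $\emptyset$ and using (12) gives $d_r(p',q')\le\eta_m/\kappa$. By (11), $d_r(q,q')\le\eta_m/\kappa$. Hence
$$d_r(p,q)\le3\eta_m/\kappa. \tag{15}$$

Let $i\notin S$. Comparing $S$ with $S\cup\{i\}$ and using (13) gives $Me_i(q')\ge(1/\delta-1)\eta_m$. By (9) and (14),
$$c_0e_i(q)\ge(1+3L/\kappa)\eta_m .$$
By (9) and (15), the right side bounds both $a_i$ and $\|y_i-s_i(q)\|_\infty$. Since $q_i=p_i$ and $q_i'=p_i'$, Lemma 2 applies at $q$. So user $i$ satisfies (b), and $d(p_i',p_i)\ge c_0a_ie_i(q)$.

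The users in $S$ satisfy (a). By (10),
$$W(p')-W(p)\le V(q')-V(q)\le-\kappa\sum_{i\notin S}d(p_i',p_i).$$
Finally, if $i\in I$, then (9) and (15) give $e_i(q)\ge e_i(p)-6\eta/\kappa\ge e_i(p)/2>0$. Thus $i\notin S$, and both assertions follow. ∎

## Appendix E: Proof of Lemma 4

Fix $\eta\in(0,1]$ and a user $i$. Let $A$ be the set of times at which $e_i(p(n))\ge12\eta/\kappa$. Lemma 3 applies for all large $n$, and $W\ge0$. Therefore
$$\sum_{n\in A}d(p_i(n+1),p_i(n))<\infty,\qquad\sum_{n\in A}a_i(n)<\infty .$$
The second bound shows that infinitely many times lie outside $A$. Let $m(n)$ be the last such time not exceeding $n$, so that $m(n)\to\infty$.

The step taken at time $m(n)$ tends to zero by (3). The later steps before time $n$ belong to a tail of the first series. Hence $d(p_i(n),p_i(m(n)))\to0$. By Lemma 1,
$$d(p_i(n),p_i^*)\le o(1)+\frac{12\eta}\kappa+\sum_jH_{ij}\,d(p_j(m(n)),p_j^*).$$
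Let $l_i=\limsup_nd(p_i(n),p_i^*)$. Letting $n\to\infty$ and then $\eta\to0$ gives $l\le Hl$. By (4), $r^Tl\le\varrho\,r^Tl$, so $l=0$. ∎

## Appendix F: Proof of Theorem 1

We use the theorem of Robbins and Siegmund [17]. Let $X_n,U_n,Z_n\ge0$ be adapted, with $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n-U_n+Z_n$ and $\sum Z_n<\infty$ almost surely. Then, almost surely, $X_n$ converges and $\sum U_n<\infty$.

Define an auxiliary sequence by choosing $x(0)\in\Delta$ and setting
$$y_i(n)=s_i(x_i(n),p_{-i}(n)),\qquad x_i(n+1)=\mathcal P_{\Phi_i}[x_i(n)+a_i(n)y_i(n)].$$
This sequence stays in $\Delta$. Indeed, if the budget were slack at $x_i(n+1)$, that point would be the projection onto the mask box alone. Since $y_i(n)>0$, it would then dominate $x_i(n)\in\Delta_i$ coordinatewise, a contradiction. Hence $x_i(n+1)=\mathcal E_i(x_i(n),y_i(n),a_i(n))$.

Let $w(n)=p_i(n)-x_i(n)$. Assumption (iii) and strong concavity give, at time $n$,
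$$\mathbb E[\hat s_i\mid\mathcal F_n]^Tw\le\bar R_i(p)-\bar R_i(x_i,p_{-i})+\epsilon_i\le y_i^Tw-\tfrac\mu2\|w\|_2^2+\epsilon_i .$$
Projection is nonexpansive, so for some constant $C$,
$$\mathbb E[\|w(n+1)\|_2^2\mid\mathcal F_n]\le\|w(n)\|_2^2-\mu a_i(n)\|w(n)\|_2^2+2a_i(n)\epsilon_i(n)+Ca_i(n)^2 .$$
Thus, almost surely, $\|w(n)\|_2^2$ converges and $\sum_na_i(n)\|w(n)\|_2^2<\infty$. By (ii), the limit is zero.

It follows that $p(n)-x(n)\to0$, and so $y_i(n)-s_i(x(n))\to0$. Choose $\theta$ with $\rho(H)<\theta<1/(K-1)$. Lemma 4, applied to each sample path of $x(n)$, gives $x(n)\to p^*$. Hence $p(n)\to p^*$ almost surely. Convergence in mean square follows because $\Phi$ is bounded. ∎

## Appendix G: Proof of Theorem 2

Assumption (ii) implies $a_i(n)\to0$ and $\sum_n\gamma_i(n)=\infty$. Let $\xi_i(n)=\hat s_i(n)-\mathbb E[\hat s_i(n)\mid\mathcal F_n]$, and define
$$\nu_i(0)=0,\qquad \nu_i(n+1)=(1-\gamma_i(n))\nu_i(n)+\gamma_i(n)\xi_i(n).$$
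Then
$$\mathbb E[\|\nu_i(n+1)\|_2^2\mid\mathcal F_n]\le(1-\gamma_i(n))\|\nu_i(n)\|_2^2+C\gamma_i(n)^2. \tag{16}$$
As in Appendix F, $\nu_i(n)\to0$ almost surely.

The vector $y_i(n)-\nu_i(n)$ is a convex combination of $y_i(0)$ and the vectors $s_i(p(m))+\beta_i(m)$ with $m<n$. So $y_i(n)$ is almost surely bounded. By (3), $d_r(p(n+1),p(n))=O(\max_ja_j(n))=o(\gamma_i(n))$.

Let $\ell_i(n)=y_i(n)-\nu_i(n)-s_i(p(n))$. By (9),
$$\|\ell_i(n+1)\|_\infty\le(1-\gamma_i(n))\|\ell_i(n)\|_\infty+\gamma_i(n)\|\beta_i(n)\|_\infty+L\,d_r(p(n+1),p(n)). \tag{17}$$
The last two terms are $o(\gamma_i(n))$, so $\ell_i(n)\to0$. Hence $y_i(n)-s_i(p(n))\to0$ almost surely, and Lemma 4 applies with $\theta=1$. Boundedness again gives convergence in mean square. ∎

## Appendix H: Proof of Theorem 3

Write $\zeta_n=\max_i\|y_i(n)-s_i(p(n))\|_\infty$ and $V_n=V(p(n))$. By Appendix G, both tend to zero almost surely. Inequality (12) with $S=\mathcal N$ gives $d_r(p(n),p^*)\le V_n/\kappa$, so it suffices to bound $V_n$.

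*Step 1: the noise.* Multiply (16) by $(n+2)^{2\chi}$. We have $(1+\frac1{n+1})^{2\chi}(1-\gamma_i(n))\le1$ and $2v-2\chi>1$. By the Robbins–Siegmund theorem, $(n+1)^{2\chi}\|\nu_i(n)\|_2^2$ converges almost surely. Thus $\nu_i(n)=O(n^{-\chi})$. The rest of the proof concerns a fixed sample path.

*Step 2: if $\zeta_n=O(n^{-\psi})$ with $0<\psi\le\chi$, then $V_n=O(n^{-\psi})$.* For large $n$, Lemma 3 applies at all times $m\in[n/2,n]$ with $\eta=C_1n^{-\psi}$, where $C_1$ does not depend on $n$. Also
$$\sum_{i\in I}e_i\ge\frac{W-\eta}{\max_ir_i}-\frac{12N\eta}\kappa .$$
So there are constants $c,C_2>0$ such that $X_m=(W(p(m))-C_2\eta)^+$ satisfies $X_{m+1}\le(1-cn^{-u})X_m$ on this interval. Hence $V_n\le C_2\eta+O(\exp(-cn^{1-u}/2))$.

*Step 3: the size of the steps.* Fix $i$, and let $s^*=s_i(p^*)$. Define $g(x)=s^{*T}(p_i^*-x)$, which is nonnegative on $\Delta_i$, and let $F=\{x\in\Delta_i:g(x)=0\}$. Since $\Delta_i$ is a polytope, Hoffman's bound [18] gives $c_2>0$ with $g(x)\ge c_2\,d(x,F)$ on $\Delta_i$.

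Put $x=p_i(n)$, $z=p_i(n+1)$, $t=d(z,x)$, $a=a_i(n)$ and $\omega=2\|y_i(n)-s^*\|_\infty$. The second inequality of (2) gives
$$g(x)-g(z)\ge t\,(t/a-\omega). \tag{18}$$
If $z\notin F$, apply the first inequality of (2) with $z'$ a nearest point of $F$. This gives $t/a\ge c_2-\omega$.

Eventually $\omega\le c_2/4$. From then on, every step that ends outside $F$ lowers $g$ by at least $3c_2^2a/8$. Since $g\ge0$ and $\sum_na_i(n)=\infty$, the iterates enter $F$ and never leave it. After that, (18) gives $t\le a\omega$. By (9), $\omega\le2(\zeta_n+LV_n/\kappa)$. Therefore
$$d_r(p(n+1),p(n))=O\big(n^{-u}(\zeta_n+V_n)\big). \tag{19}$$

*Step 4: iteration.* Suppose $\zeta_n+V_n=O(n^{-\psi})$ with $0\le\psi<\chi$; this holds for $\psi=0$. Put $\psi'=\min(\chi,\psi+u-v)$. By (19), the last two terms of (17) are $\gamma_i(n)\,O(n^{-\psi'})$. Iterating (17) over $[n/2,n]$ gives $\ell_i(n)=O(n^{-\psi'})$.

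Step 1 now gives $\zeta_n=O(n^{-\psi'})$, and Step 2 gives $V_n=O(n^{-\psi'})$. After finitely many repetitions the exponent reaches $\chi$. ∎

## Appendix I: Proof of Proposition 2

We use the family of Section V-B.

(i) Let $\rho=\rho(A)$, and let $w\ge0$ be a nonzero vector with $Aw=\rho w$. Take $K=N$, and let $h_{ij}^k=A_{ij}$ if $k=j$ and $0$ otherwise. Then $H=A$. For a small $c>0$, let $\pi_i^i=c$ and $\pi_i^k=c(\rho-1)/(N-1)$ for $k\ne i$. Define
$$x_i^i=-w_i,\qquad x_i^j=A_{ij}w_j-\frac{\rho-1}{N-1}w_i\quad(j\ne i).$$
Each $x_i$ sums to zero, and the fraction in (5) equals $-w_i/c$ on every channel. By (1), $p^\circ+tx$ is an NE for all small $t$.

For $\rho(H)=1$, take $N=K=2$, all $\pi_i^k=h_{ij}^k=1$, and $x_1=-x_2=(1,-1)$.

(ii) Take all $\pi_i^k=1$. Let user $i$ hear only user $i-1$ (mod 3), with gain $h$ on both channels. Write $x_i=p_i^1-1\in[-\frac12,\frac12]$. The best response of user $i$ is $-hx_{i-1}$ clipped to this interval.

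Start with $x_3=\frac14$, and let $\gamma_i(n)=(n+1)^{-2/3}$. The users take turns in the order $1,2,3,1,\dots$. The active user has step $1/(n+1)$, and the others have step zero. If a turn lasted forever, the active user would converge to its best response, by Theorem 2 for a single user.

If $|x_{i-1}|\ge\frac14$, this best response has magnitude above $\frac14$ and the opposite sign. We can therefore end the turn at a finite time with $|x_i|\ge\frac14$ and $x_ix_{i-1}<0$. The cycle has odd length, so $x_1$ changes sign in every round. ∎

## Appendix J: Proof of Proposition 3

*Step 1: the game.* Choose an odd $J$ with $h^3(J-1)>2$. Let $Z$ be a large integer and $\varepsilon>0$ be small. Partition the channels into groups $\mathcal K_{i,l}$, for $i=1,2,3$ and $l=1,\dots,J$, of sizes $n_l=Z^{J-l}$. Let $\mathcal K_{i,0}$ consist of the $n_0$ channels outside $\bigcup_{l\ge1}\mathcal K_{i,l}$.

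In the family of Section V-B, take $\pi_i^k=\varepsilon^{J-l}$ on $\mathcal K_{i,l}$ for $0\le l\le J$. With user indices mod 3, take $h_{i,i-1}^k=h$ on the groups $\mathcal K_{i-1,l}$ with $l$ odd. All other cross gains are zero. Then $\rho(H)=h$, so $p^\circ$ is the unique NE.

Near $p^\circ$ in $\Delta$, SDLA-I with exact gradients and small steps is Euler's method for a smooth flow. In this flow an active user follows $\dot p_i^k=s_i^k-\frac1K\sum_{k'}s_i^{k'}$, and an inactive user stays fixed. We construct a periodic schedule of activity that makes $p^\circ$ unstable.

*Step 2: one active user.* Linearize the flow at $p^\circ$. For user $i$, let $X_l$ be its total deviation on $\mathcal K_{i,l}$, so that $\sum_{l=0}^JX_l=0$. Define its output $O_i=\sum_{l\text{ odd}}X_l$ and its input $U=hO_{i-1}$. Put $\tilde X_0=X_0+U$ and $\tilde X_l=X_l$ for $l\ge1$. By (5), after a constant rescaling of time, an active user obeys
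$$\dot X_l=-\varepsilon^l\tilde X_l+\frac{n_l}K\sum_{l'=0}^J\varepsilon^{l'}\tilde X_{l'}. \tag{20}$$
The group totals of the three users thus form a quotient of the linearized system, of dimension $3J$.

For $1\le m\le J$, let *move $m$* consist of running one user alone for time $\varepsilon^{1/2-m}$. During the move $U$ is constant. The matrix in (20) has nonnegative off-diagonal entries and zero column sums, so $\|\tilde X\|_1$ does not increase.

Equation (20) is also the gradient flow of $E=\frac12\sum_l\varepsilon^l\tilde X_l^2/n_l$ on the hyperplane $\sum_l\tilde X_l=U$, for the norm $\|X\|^2=\sum_lX_l^2/n_l$. A convex gradient flow satisfies
$$E(\tilde X(t))\le E(X')+\|\tilde X(0)-X'\|^2/(2t)$$
for every $X'$ in the hyperplane. Taking $X'=(0,\dots,0,U)$ shows that $E=O(\varepsilon^{m-1/2})$ at the end of the move. So for $l<m$, the final value of $\tilde X_l$ tends to zero as $\varepsilon\to0$.

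For $l,l'\ge m$, the derivative of $X_l/n_l-X_{l'}/n_{l'}$ is $O(\varepsilon^m)$, so this difference changes by $O(\varepsilon^{1/2})$. In the limit, the groups $l\ge m$ therefore change in proportion to their sizes. If we then let $Z\to\infty$, only group $m$ among them changes.

Use the coordinates $Y_l=\sum_{l'\ge l}X_{l'}$ for $1\le l\le J$. In this iterated limit, move $m$ sets $Y_1,\dots,Y_m$ equal to $U$ and leaves the other coordinates unchanged. The output is $O_i=Y_1-Y_2+\dots+Y_J$.

*Step 3: an unstable period.* For $m=1,\dots,J$ in turn, let user 1 make move $m$ and then let user 2 make move $J+1-m$. Finally, let user 3 make move $J$.

Consider the limiting map on the subspace where all coordinates $Y_l$ of user 1 have a common value $\alpha$, and put $\beta=hO_3$. After its move $m$, user 1 has output $\beta$ if $m$ is odd and $\alpha$ if $m$ is even. Coordinate $l$ of user 2 is last written at $m=J+1-l$, which has the parity of $l$. So its odd coordinates end at $h\beta$ and its even ones at $h\alpha$. The subspace is therefore invariant, and
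$$(\alpha,\beta)\mapsto\Big(\beta,\ h^3\big(\tfrac{J+1}2\beta-\tfrac{J-1}2\alpha\big)\Big).$$
This map has determinant $h^3(J-1)/2>1$. Hence the limiting period map has spectral radius above one.

By continuity, the same holds for some finite $Z$ and some $\varepsilon>0$. It remains true if we append a short phase in which all three users are active. Eigenvalues of a quotient are eigenvalues of the full linearization, so $p^\circ$ is an unstable fixed point of the nonlinear period map.

Thus there are $r_0>0$ and *escaping points* in $\Delta$, arbitrarily close to $p^\circ$, whose trajectories reach distance $r_0$ from $p^\circ$. Decrease $r_0$ so that the ball of radius $2r_0$ lies in the relative interior of $\Delta$.

*Step 4: the discrete iteration.* To run a period, divide each phase into small steps, give the inactive users step zero, and use exact gradients. Refining the division makes the sum of the squared steps as small as we wish. Start at $p^\circ$ and carry out the following for $j=1,2,\dots$.

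1. Run periods whose squared steps would sum to at most $2^{-j}$ if continued forever. If this continuation does not converge to $p^\circ$, it is the required example. Otherwise, stop at the end of a period, at a point $p$ within $4^{-j}$ of $p^\circ$.
2. Choose an escaping point $q$ within $4^{-j}$ of $p^\circ$. Take one step with $a_i=2^{-j}$ and $\hat s_i=\Lambda^{-1}\mathbf 1+2^j(q_i-p_i)$. This step lands at $q$. Its gradient error is $O(2^{-j})$, so Theorem 1(iii) holds at this step with $\epsilon_i=O(2^{-j})$.
3. Run finitely many periods, divided so finely that the iterates reach distance $r_0/2$ from $p^\circ$ and the squared steps sum to at most $2^{-j}$.

The resulting iterates do not converge to $p^\circ$. The feedback is bounded, and both $\sum_na_i(n)^2$ and $\sum_na_i(n)\epsilon_i(n)$ are finite. There are infinitely many periods, each with a common phase of fixed length, so $\sum_n\min_ia_i(n)=\infty$. ∎
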